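# Monotonicity and Its Failure under Redundancy Models in Multiple-Groups Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper examines the premise behind the selection of redundancy (no additional information) models, namely that a redundant variable can only do harm. We consider any number of normal populations with a common covariance matrix, when the dimension does not exceed the error degrees of freedom.

For the likelihood ratio tests the premise is always true. For any fixed nonzero noncentrality roots, the power of Wilks' test strictly decreases with the dimension and the hypothesis degrees of freedom, and strictly increases with the error degrees of freedom. This removes the rank-one restriction of Das Gupta and Perlman (1973). It follows that a redundant variable weakens Rao's test for additional information, whether the variable is tested or used as a covariate.

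For classification we assume equal sample sizes and equal prior probabilities. The premise is true when the covariance matrix is known. It is also true for Fisher's rule in large samples if the number of groups is fixed, the ratio of dimension to sample size stays away from 0 and 1, and the largest Mahalanobis distance stays away from 0 and $\infty$. In general, however, it is false: one pure noise variable can multiply the probability of correct classification by an arbitrarily large factor. Our examples have very many groups, a dimension close to the error degrees of freedom, and small probabilities of correct classification. The probability of misclassification can never be reduced by more than one half.

*AMS 2000 subject classification:* primary 62H30; secondary 62H15

*Key Words and Phrases:* Additional information, Discriminant analysis, Misclassification probability, Monotonicity of power, Multiple-groups case, Selection of variables, Wilks' lambda.

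## 1. Introduction

The subject of this paper is the effect of redundant variables in discriminant analysis. Following Rao (1948), a set of variables is called redundant if its conditional distribution, given the other variables, is the same in all the groups. Sakurai, Nakada and Fujikoshi (2013) constructed a high-dimensional AIC for such models with several groups, and assessed it partly by how often it finds the smallest true model. Consistent selection of that model was studied by Fujikoshi and Sakurai (2019) and Oda et al. (2020). The smallest true model is a natural target if keeping a redundant variable always makes the analysis worse. We ask whether this is so.

For tests the question goes back to Rao (1949). With two groups it reduces to monotonicity properties of the noncentral $F$ distribution, which were established by Ghosh (1973) and Das Gupta and Perlman (1974). With several groups, Das Gupta and Perlman (1973) proved that the power of Wilks' test decreases with the dimension and the hypothesis degrees of freedom when the noncentrality matrix has rank one. This means that the group means lie on a line. We know of no extension to general means.

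For classification, the harm done by additional variables is known as the peaking phenomenon. It has been studied mainly for two groups and through asymptotic approximations; see, e.g., Jain and Waller (1978), Raudys and Young (2004) and Wang and Jiang (2018). Skurichina and Duin (1999) observed that noise variables can help when the sample covariance matrix is singular and a generalized inverse is used. Here we keep to the classical situation where this matrix is nonsingular.

In this paper we answer both questions for multiple groups. In Section 3 we prove that the power of Wilks' test is strictly monotone in the dimension and in both degrees of freedom, with no condition on the rank, and we apply this to Rao's test. Sections 4 and 5 treat classification with equal sample sizes and equal prior probabilities. Redundant variables are shown to be harmful when the covariance matrix is known. For Fisher's rule they are shown to be harmful in a high-dimensional framework with a fixed number of groups and a bounded, non-vanishing separation. We then show that no such theorem holds for Fisher's rule in general. With very many groups, and a dimension near the error degrees of freedom, an overfitted model can classify better than the smallest true model.

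## 2. Preliminaries

Let $\Pi_i: N_p(\boldsymbol\mu^{(i)},\Sigma)$, $i=1,\ldots,g$, be $g=q+1\ge2$ populations with $\Sigma>0$. Suppose that $N_i$ observations are drawn from $\Pi_i$, and put $N=\sum N_i$ and $m=N-g$. We assume throughout that $m\ge p$. Let $\bar{\boldsymbol x}^{(i)}$ be the sample means, and let $W$ and $B$ be the within-groups and between-groups matrices of sums of squares and products. Then $W\sim W_p(m,\Sigma)$ and $B=Z'Z$, where the $q\times p$ matrix $Z$ is independent of $W$ and has independent normal rows with covariance matrix $\Sigma$. Put $M=\mathrm E(Z)$.

For a set $J$ of variables, define
$$\Lambda_J=\frac{|W_{JJ}|}{|W_{JJ}+B_{JJ}|},\qquad \Psi_J=M_J\Sigma_{JJ}^{-1}M_J',\qquad F_J=Z_JW_{JJ}^{-1}Z_J',\tag{2.1}$$
with $\Lambda_\emptyset=1$ and $\Psi_\emptyset=F_\emptyset=O$. Both $\Psi_J$ and $F_J$ are nondecreasing in $J$ in the positive semidefinite order. A set $K$ is redundant given $J$ if and only if $\Psi_{J\cup K}=\Psi_J$.

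The redundancy model $M_k$, $1\le k<p$, states that $\boldsymbol x_2=(x_{k+1},\ldots,x_p)'$ is redundant given $\boldsymbol x_1=(x_1,\ldots,x_k)'$. Equivalently, $\boldsymbol\mu_2^{(i)}-\Sigma_{21}\Sigma_{11}^{-1}\boldsymbol\mu_1^{(i)}$ does not depend on $i$. The procedures below, whether based on $\boldsymbol x_1$ or on $\boldsymbol x$, are invariant under block lower triangular affine transformations. So under $M_k$ we may assume that
$$\Sigma=I_p,\qquad \boldsymbol\mu_2^{(1)}=\cdots=\boldsymbol\mu_2^{(g)}=\boldsymbol 0.\tag{2.2}$$

For an integer $\nu\ge0$, write $A\sim IW_s(\nu)$ if $A^{-1}\sim W_s(\nu+s,I_s)$. Thus $W^{-1}\sim IW_p(m-p)$ when $\Sigma=I_p$. The following facts are standard; see Muirhead (1982, Section 3.2).

**Lemma 2.1.** *Let $A\sim IW_s(\nu)$.*

1. *The law of $A$ is orthogonally invariant, $\|\boldsymbol y\|^2/\boldsymbol y'A\boldsymbol y\sim\chi^2_{\nu+1}$ for $\boldsymbol y\ne\boldsymbol 0$, and $|A|^{-1}$ is distributed as a product of independent $\chi^2_{\nu+1},\ldots,\chi^2_{\nu+s}$ variables.*
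2. *If $A_{11}$ is the leading $h\times h$ block, then $A_{11}\sim IW_h(\nu)$ and $A_{22\cdot1}\sim IW_{s-h}(\nu+h)$. The matrix $A_{11}^{-1}A_{12}A_{22\cdot1}^{-1/2}$ has independent $N(0,1)$ elements. These three matrices are independent.*
3. *If $Y$ is a constant $s\times g$ matrix and $G=Y'Y$, then $Y'AY$ is distributed as $G^{1/2}A_*G^{1/2}$ with $A_*\sim IW_g(\nu)$.*

## 3. Effect on the Likelihood Ratio Tests

Let $\Lambda=|W|/|W+B|$, and let $\omega$ be the collection of nonzero roots of $\Omega=M\Sigma^{-1}M'$. Wilks' test of size $\alpha\in(0,1)$ rejects $M=O$ for large values of $-\log\Lambda$. We denote its power by $\beta(p,q,m;\omega)$.

### 3.1 Some Basic Results

Let $\xi(a,b)$ denote minus the logarithm of a beta variable with parameters $a,b$. Under the null hypothesis $-\log\Lambda$ is distributed as
$$X\overset{d}{=}\sum_{i=1}^p\xi\Big(\frac{m-i+1}2,\frac q2\Big)\overset{d}{=}\sum_{i=1}^q\xi\Big(\frac{m-p+i}2,\frac p2\Big),\tag{3.1}$$
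where each sum has independent terms. The two sums have the same Laplace transform for every real $m>p-1$, and we allow such $m$ in Lemmas 3.2 and 3.3.

Put $a_i=(m+q-i+1)/2$. For a partition $\kappa=(\kappa_1\ge\cdots\ge\kappa_q\ge0)$ define
$$Y_\kappa=\sum_{i=1}^q\sum_{l=0}^{\kappa_i-1}\frac{\varepsilon_{il}}{a_i+l},\qquad \pi_\kappa=e^{-\mathrm{tr}\,\Omega/2}\,\frac{C_\kappa(\Omega/2)}{|\kappa|!}.\tag{3.2}$$
Here the $\varepsilon_{il}$ are independent standard exponential variables, independent of $X$, and $C_\kappa$ is the zonal polynomial. The $\pi_\kappa$ are nonnegative, sum to one, and depend only on $\omega$. If $\Omega\ne O$, then $\pi_0<1$.

**Lemma 3.1.** *The law of $-\log\Lambda$ is the mixture of the laws of $X+Y_\kappa$ with weights $\pi_\kappa$.*

*Proof.* The moment formula of Constantine (1963) states that, for $t\ge0$,
$$\mathrm E(\Lambda^t)=\mathrm E(e^{-tX})\,{}_1F_1(t;a_1+t;-\Omega/2);$$
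see also Muirhead (1982, Section 10.5). The case $q<p$ follows from the case $q\ge p$ by the usual substitution $(p,q,m)\to(q,p,m+q-p)$, which preserves $a_1$ and $\omega$. By Kummer's relation the last factor equals
$$e^{-\mathrm{tr}\,\Omega/2}\,{}_1F_1(a_1;a_1+t;\Omega/2)=\sum_\kappa\pi_\kappa\prod_{i=1}^q\prod_{l=0}^{\kappa_i-1}\frac{a_i+l}{a_i+l+t}=\sum_\kappa\pi_\kappa\mathrm E(e^{-tY_\kappa}).\qquad\square$$

Thus the dimension enters only through the null variable $X$. Let $f_\kappa$ be the density of $X+Y_\kappa$. It is positive and continuous on $(0,\infty)$, and its Laplace transform is
$$\varphi_\kappa(t)=\prod_{i=1}^q\frac{\Gamma(a_i-p/2+t)\,\Gamma(a_i+\kappa_i)}{\Gamma(a_i-p/2)\,\Gamma(a_i+\kappa_i+t)}.\tag{3.3}$$

**Lemma 3.2.** *For $\kappa\ne0$ the ratio $f_\kappa/f_0$ is strictly increasing on $(0,\infty)$.*

*Proof.* If $p=q=1$, the ratio is proportional to $(1-e^{-x})^{\kappa_1}$. Otherwise one of the sums in (3.1) has all its second parameters at least 1. The density of $\xi(a,b)$ is proportional to $e^{-ax}(1-e^{-x})^{b-1}$, which is log-concave for $b\ge1$. Since convolution preserves log-concavity, $f_0$ is log-concave.

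Hence $f_0(x-y)/f_0(x)$ is nondecreasing in $x$ for each $y>0$. For $x_1<y<x_2$ it vanishes at $x_1$ and is positive at $x_2$. Integrating with respect to the density of $Y_\kappa$, which is positive on $(0,\infty)$, gives the result. $\square$

The next lemma is the key to the dependence on $m$. Let $\mu_\kappa$ be the mean of $f_\kappa$, and put
$$\tau_\kappa(x)=\frac1{f_\kappa(x)}\int_0^x(\mu_\kappa-y)f_\kappa(y)\,dy .$$

**Lemma 3.3.** *If $\max(p,q)\ge2$ and $\kappa\ne0$, then $\tau_\kappa(x)<\tau_0(x)$ for all $x>0$.*

*Proof.* By (3.3) and Gauss' integral for the digamma function, $-\varphi_\kappa'/\varphi_\kappa$ is the Laplace transform of
$$r_\kappa(u)=\sum_{i=1}^q e^{-a_iu}\,\frac{e^{pu/2}-e^{-\kappa_iu}}{1-e^{-u}} .$$
Put $R_\kappa(u)=\int_u^\infty r_\kappa(v)dv$. Then $\mu_\kappa=R_\kappa(0)$ and
$$xf_\kappa(x)=\int_0^xf_\kappa(x-u)r_\kappa(u)\,du,$$
which is the familiar equation for an infinitely divisible density (Steutel and van Harn (2004)). Integrating it gives $\tau_\kappa(x)f_\kappa(x)=\int_0^xf_\kappa(x-u)R_\kappa(u)du$. Therefore
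$$\frac{\tau_\kappa(x)}x=\int_0^x\frac{R_\kappa(u)}{r_\kappa(u)}\,Q_\kappa(du),\tag{3.4}$$
where $Q_\kappa$ is the probability measure on $(0,x)$ with density proportional to $f_\kappa(x-u)r_\kappa(u)$. We use two properties.

(a) *The ratio $r_\kappa/r_0$ is strictly decreasing.* In fact,
$$\frac{r_\kappa(u)}{r_0(u)}=1+\sum_{i=1}^qw_i(u)\,\frac{1-e^{-\kappa_iu}}{e^{pu/2}-1},\qquad w_i(u)=\frac{e^{iu/2}}{\sum_{l=1}^qe^{lu/2}} .$$
The fraction multiplying $w_i(u)$ is nonincreasing in $u$, strictly so if $\kappa_i>0$. It is also nonincreasing in $i$, because $\kappa$ is a partition. Since the distribution $(w_i(u))_i$ increases stochastically with $u$, (a) follows.

(b) *The ratio $R_0/r_0$ is nondecreasing.* Apart from an exponential factor, $r_0(u)$ equals
$$\frac{\sinh\{\max(p,q)u/4\}}{\sinh(u/2)}\cdot\frac{\sinh\{\min(p,q)u/4\}}{\sinh(u/4)} .$$
For $a\ge b>0$ the second derivative of $\log\{\sinh(au)/\sinh(bu)\}$ is $b^2/\sinh^2(bu)-a^2/\sinh^2(au)\ge0$. So $r_0$ is log-convex, and $R_0(u)/r_0(u)=\int_0^\infty\{r_0(u+v)/r_0(u)\}dv$ is nondecreasing.

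By (a), $R_\kappa/r_\kappa<R_0/r_0$. By (a) and Lemma 3.2, $dQ_\kappa/dQ_0$ is decreasing, so $Q_\kappa$ is stochastically smaller than $Q_0$. The lemma now follows from (b) and (3.4). $\square$

### 3.2 Power of Wilks' Test

**Theorem 3.1.** *Let $0<\alpha<1$ and $m\ge p$, and let $\omega$ be any nonempty collection of at most $\min(p,q)$ positive roots. Then*

1. *$\beta(p+1,q,m;\omega)<\beta(p,q,m;\omega)$, provided that $m\ge p+1$;*
2. *$\beta(p,q+1,m;\omega)<\beta(p,q,m;\omega)$;*
3. *$\beta(p,q,m+1;\omega)>\beta(p,q,m;\omega)$.*

*Proof.* The weights $\pi_\kappa$ are the same on both sides, and the component $\kappa=0$ has rejection probability $\alpha$. So it suffices to prove each inequality for a fixed $\kappa\ne0$.

(1) By the first sum in (3.1), raising $p$ adds to $X+Y_\kappa$ an independent variable $\xi$ whose law does not depend on $\kappa$. The new test is therefore a randomized test of size $\alpha$ based on the old statistic, and it rejects with positive probability at every value of that statistic. By Lemma 3.2 and the Neyman–Pearson lemma, the old test is the essentially unique most powerful test of $f_0$ against $f_\kappa$. This proves (1). A Neyman–Pearson comparison of this kind was used by Das Gupta and Perlman (1973, 1974).

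(2) By the second sum in (3.1), raising $q$ also adds an independent variable $\xi$ to $X$. By (3.2) it decreases $Y_\kappa$. So the new power is at most that of the size $\alpha$ test based on $X+Y_\kappa+\xi$, and the argument in (1) applies.

(3) First let $p=q=1$. A $\chi^2_m$ variable is a $\chi^2_{m+1}$ variable multiplied by an independent beta variable. Thus the $F$-test with $m$ degrees of freedom is a randomized test based on the $F$ statistic with $m+1$ degrees of freedom, and again the argument in (1) applies.

Now let $\max(p,q)\ge2$, and regard $m$ as real. By (3.3), replacing $m$ by $m+2t$ replaces $f_\kappa(x)$ by $e^{-tx}f_\kappa(x)/\varphi_\kappa(t)$. Hence
$$\frac{\partial}{\partial m}\Pr(X+Y_\kappa\le x)=\frac12\tau_\kappa(x)f_\kappa(x).$$
Taking $\kappa=0$ shows that the critical value $c=c(m)$ satisfies $dc/dm=-\tau_0(c)/2$. Consequently
$$\frac{d}{dm}\Pr\{X+Y_\kappa>c(m)\}=\frac12f_\kappa(c)\{\tau_0(c)-\tau_\kappa(c)\},$$
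which is positive by Lemma 3.3. $\square$

### 3.3 Power of Rao's Test

For disjoint sets $J$ and $K$, Rao's test rejects the redundancy of $K$ given $J$ when $\Lambda_{J\cup K}/\Lambda_J$ is small. A comparison of two nested redundancy models by AIC is a test of this form, with a size determined by the penalty. Let $P(K\mid J)$ be the power of the test of size $\alpha$.

**Theorem 3.2.** *Suppose that $K$ is not redundant given $J$, and that a further variable $y$ is redundant given $J\cup K$. If $m\ge|J|+|K|+1$, then for every $0<\alpha<1$,*
$$P(K\cup\{y\}\mid J)<P(K\mid J),\qquad P(K\mid J\cup\{y\})<P(K\mid J).$$

*Proof.* Condition on all the observations of the variables in $J$. As in the analysis of covariance, $Z_K-Z_JW_{JJ}^{-1}W_{JK}$ is then normal with mean $M_K-M_J\Sigma_{JJ}^{-1}\Sigma_{JK}$ and covariance matrix $(I_q+F_J)\otimes\Sigma_{KK\cdot J}$. It is independent of $W_{KK\cdot J}\sim W_{|K|}(m-|J|,\Sigma_{KK\cdot J})$, and $\Lambda_{J\cup K}/\Lambda_J$ is the corresponding Wilks statistic. Hence
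$$P(K\mid J)=\mathrm E\,\beta(|K|,q,m-|J|;\omega),$$
where $\omega$ consists of the nonzero roots of $(I_q+F_J)^{-1}(\Psi_{J\cup K}-\Psi_J)$. By assumption $\omega$ is nonempty and $\Psi_{J\cup K\cup\{y\}}=\Psi_{J\cup K}$.

Adding $y$ to $K$ leaves $\omega$ unchanged, so the first inequality follows from Theorem 3.1(1).

Adding $y$ to $J$ can only increase $F_J$ and $\Psi_J$, so none of the ordered roots increases. The power of Wilks' test is nondecreasing in each root (Das Gupta, Anderson and Mudholkar (1964)). Since one error degree of freedom is also lost, the second inequality follows from Theorem 3.1(3). $\square$

## 4. Effect on the Probability of Misclassification

From now on $N_1=\cdots=N_g=n$, and a new observation $\boldsymbol x$ comes from each group with probability $1/g$. Fisher's rule assigns $\boldsymbol x$ to the group $j$ which minimizes
$$(\bar{\boldsymbol x}^{(j)}-\boldsymbol x)'W^{-1}(\bar{\boldsymbol x}^{(j)}-\boldsymbol x).\tag{4.1}$$
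Let $e_k$ be the expected probability of misclassification of this rule when only the first $k$ variables are used. Let $e_k^0$ be the same quantity with $W$ replaced by $\Sigma$.

### 4.1 Known Covariance Case

**Theorem 4.1.** *Suppose that the means are not all equal. If $M_k$ holds, then $e_k^0<e_p^0$. Further, $e_p^0$ is strictly decreasing in $n$.*

*Proof.* We reduce the problem to one of ranking populations, and use the transposition argument of Bahadur and Goodman (1952) and Eaton (1967). Assume (2.2), and let $\phi$ be the $N_k(\boldsymbol 0,I_k)$ density. For either rule, with decision $\hat\jmath$, the probability of correct classification is
$$\frac1g\int\mathrm E\big[\phi(\boldsymbol x_1-\boldsymbol\mu_1^{(\hat\jmath)})\,\big|\,\boldsymbol x_1\big]\,d\boldsymbol x_1.\tag{4.2}$$
Fix $\boldsymbol x_1$ such that the numbers $\lambda_j=\|\boldsymbol x_1-\boldsymbol\mu_1^{(j)}\|^2$ are not all equal; this excludes only a null set. Put $\phi_j=\phi(\boldsymbol x_1-\boldsymbol\mu_1^{(j)})$.

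The variables $d_j=n\|\bar{\boldsymbol x}_1^{(j)}-\boldsymbol x_1\|^2$ are independent noncentral $\chi_k^2(n\lambda_j)$ variables, and this family has a strictly monotone likelihood ratio. Condition on their order statistics, and let $\sigma(r)$ be the group with rank $r$. For $r>1$, pair each permutation with the one obtained by exchanging $\sigma(1)$ and $\sigma(r)$. If the two groups concerned have different $\lambda$'s, the permutation which gives rank 1 to the smaller $\lambda$, that is, to the larger $\phi_j$, is strictly more probable. Hence
$$\mathrm E(\phi_{\sigma(1)}\mid\text{order statistics})>\mathrm E(\phi_{\sigma(r)}\mid\text{order statistics}),\qquad r>1.\tag{4.3}$$

The rule with $k$ variables selects $\sigma(1)$. The rule with $p$ variables minimizes $\tilde d_j=d_j+n\|\bar{\boldsymbol x}_2^{(j)}-\boldsymbol x_2\|^2$. The conditional law of $(\tilde d_j)$ given $(d_j)$ commutes with permutations of the groups. So, given the order statistics, the rank selected by this rule is independent of $\sigma$, and it exceeds 1 with positive probability. The first assertion follows from (4.2) and (4.3).

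For the second assertion take $k=p$ and $\Sigma=I_p$. Means of smaller samples are obtained in law by adding independent spherical normal errors to the $\bar{\boldsymbol x}^{(j)}$. The conditional law of the new distances given $(d_j)$ again commutes with permutations and has a positive density on $(0,\infty)^g$, so the same argument applies. $\square$

### 4.2 Unknown Covariance Case

Given $\boldsymbol x$, the distances (4.1) are dependent through $W$, in a way determined by the angles between the vectors $\bar{\boldsymbol x}^{(j)}-\boldsymbol x$. The transposition argument is then unavailable. The following bound still holds for all $g$, $n$ and means.

**Theorem 4.2.** *If $M_k$ holds, then $e_p\ge e_k/2$.*

*Proof.* Assume (2.2), and condition on the true group $i$ and on all the observations of the first $k$ variables. Put $\boldsymbol v^{(l)}=\bar{\boldsymbol x}^{(l)}-\boldsymbol x$ and $d_l=\boldsymbol v_1^{(l)\prime}W_{11}^{-1}\boldsymbol v_1^{(l)}$. The distance (4.1) to group $l$ equals
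$$d_l+\boldsymbol z_l'W_{22\cdot1}^{-1}\boldsymbol z_l,\qquad \boldsymbol z_l=\boldsymbol v_2^{(l)}-W_{21}W_{11}^{-1}\boldsymbol v_1^{(l)}.$$
Suppose that the rule with $k$ variables selects $j\ne i$, so that $d_j<d_i$. The rows of $(\boldsymbol z_i,\boldsymbol z_j)$ are independent copies of a centered normal pair with variances $c_i$ and $c_j$, where $c_l=1+n^{-1}+d_l$. They are independent of $W_{22\cdot1}$.

Hence $\boldsymbol z_i/\sqrt{c_i}$ and $\boldsymbol z_j/\sqrt{c_j}$ are exchangeable, and with probability at least $1/2$,
$$\boldsymbol z_j'W_{22\cdot1}^{-1}\boldsymbol z_j/c_j\le\boldsymbol z_i'W_{22\cdot1}^{-1}\boldsymbol z_i/c_i.$$
Since $c_j<c_i$, the rule with $p$ variables also errs on this event. $\square$

Next we consider a high-dimensional framework with a fixed number of groups, as in Sakurai et al. (2013). Here each single redundant variable is harmful. Let $\Delta_{ij}$ be the Mahalanobis distance between $\Pi_i$ and $\Pi_j$.

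**Theorem 4.3.** *For every $g\ge2$ and $0<\epsilon<1/2$ there are $\delta>0$ and $N_0$ with the following property. If $N\ge N_0$, $\epsilon\le p/N\le1-\epsilon$, $\epsilon\le\max_{i,j}\Delta_{ij}\le1/\epsilon$, and $M_{p-1}$ holds, then*
$$e_p-e_{p-1}\ge\delta/N .$$

We prove this theorem in the Appendix.

## 5. Failure of Monotonicity for Fisher's Rule

The preceding results suggest that $e_k\le e_p$ whenever $M_k$ holds. This is false, and no lower bound on $m-p$ which is independent of $g$ can restore it.

**Theorem 5.1.** *Let $\nu\ge0$ be an integer and let $C>1$. There are $g$, $n$ and means, with $\Sigma=I_p$ and $p=m-\nu$, such that*

1. *$x_p$ is independent of the other variables and is $N(0,1)$ in every group;*
2. *none of $x_1,\ldots,x_{p-1}$ is redundant given the others, so that $M_{p-1}$ is the smallest true model;*
3. *$1-e_p>C\,(1-e_{p-1})$.*

We first reduce the theorem to a geometrical problem. Let $\mathcal Z=\{\boldsymbol z_1,\ldots,\boldsymbol z_g\}$ be a set of distinct points of $\mathbb R^s\subset\mathbb R^{s+1}$, and let $\boldsymbol o_0$ be a unit vector orthogonal to $\mathbb R^s$. Write $\|\boldsymbol y\|_A^2=\boldsymbol y'A\boldsymbol y$. We say that $\boldsymbol z_i$ *wins* if
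$$\|\boldsymbol z_j-\boldsymbol z_i+\boldsymbol o_0\|_A>\|\boldsymbol o_0\|_A\quad\text{for all }j\ne i .\tag{5.1}$$
Let $S_\nu(\mathcal Z)$ be the expected number of winning points when $A\sim IW_{s+1}(\nu)$.

**Lemma 5.1.** *Let $\Sigma=I_p$, $\boldsymbol\mu^{(j)}=\sqrt m\,(\boldsymbol z_j',\boldsymbol 0')'$ and $p=m-\nu$. As $n\to\infty$,*
$$g(1-e_p)\to S_\nu(\mathcal Z),\qquad g(1-e_{p-1})\to S_{\nu+1}(\mathcal Z).$$

*Proof.* Let $\boldsymbol x$ come from $\Pi_i$. The inner products of the vectors $m^{-1/2}(\bar{\boldsymbol x}^{(j)}-\boldsymbol x)$ converge in probability to $(\boldsymbol z_j-\boldsymbol z_i)'(\boldsymbol z_l-\boldsymbol z_i)+1$. These are the inner products of the vectors $\boldsymbol z_j-\boldsymbol z_i+\boldsymbol o_0$. By Lemma 2.1(3), the distances (4.1), divided by $m$, converge jointly in law to $\|\boldsymbol z_j-\boldsymbol z_i+\boldsymbol o_0\|_A^2$. No two of the limiting vectors are equal or opposite, so ties have probability zero. Summing over $i$ gives the first limit. The second is obtained in the same way. $\square$

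It remains to find $\mathcal Z$ with $S_\nu(\mathcal Z)>CS_{\nu+1}(\mathcal Z)$. This is done in the Appendix, and the idea is as follows.

We use relatively few central means, scattered over a subspace, and many peripheral means, packed densely along flats. In the estimated metric the central groups capture observations from the peripheral ones. They resemble the hubs of nearest neighbor methods (Radovanović et al. (2010)). The loss of one degree of freedom gives the metric one more heavily weighted direction. A dense flat can absorb this direction, but an isolated central mean cannot. So the central groups capture fewer observations.

## 6. Conclusive Remarks

We have studied whether redundant variables are necessarily harmful for several normal populations with a common covariance matrix. For Wilks' and Rao's tests they are, at every size and for all sample sizes and alternatives. For classification with equal sample sizes and prior probabilities, they are harmful when the covariance matrix is known, and for Fisher's rule under the conditions of Theorem 4.3. Theorem 5.1 shows that estimation of the covariance matrix can reverse the conclusion, even in this balanced situation.

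The examples in Theorem 5.1 are not a reason to add noise in practice. They show that a general monotonicity theorem for Fisher's rule needs a further restriction, such as a relation between $g$ and $m-p$. We have not determined whether $e_k\le e_p$ holds for all sample sizes when $g$ is small, for instance $g=3$. Our proof of Theorem 3.1 uses the product structure of $\Lambda$, and does not cover the trace and largest root criteria.

## A. Proofs of Theorems 4.3 and 5.1

**Proof of Theorem 4.3.**

Take $\Sigma=I_p$, fix the true group $i$, and translate so that $\boldsymbol\mu^{(i)}=\boldsymbol 0$. Let $Y=(\bar{\boldsymbol x}^{(1)},\ldots,\bar{\boldsymbol x}^{(g)})$ and $G=Y'Y$, and let $D$ be the Gram matrix of the population means. Given the training sample, the probability of correct classification is
$$\Pr\{2(\eta_j-\eta_i)<P_{jj}-P_{ii}\text{ for all }j\ne i\},\qquad \boldsymbol\eta\sim N_g(\boldsymbol 0,Q),\tag{A.1}$$
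where $P=NY'W^{-1}Y$ and $Q=N^2Y'W^{-2}Y$. This is a bounded function of $(P,Q)$, and it is smooth where $Q>0$.

Apply Lemma 2.1(2) to $W^{-1}$ with the column space of $Y$ as the first block, and then apply Lemma 2.1(3). For $p\ge2g$ this gives, jointly in law,
$$Y'W^{-1}Y=G^{1/2}V_1^{-1}G^{1/2},$$
$$Y'W^{-2}Y=G^{1/2}V_1^{-1}\big(I_g+V_2^{1/2}V_3^{-1}V_2^{1/2}\big)V_1^{-1}G^{1/2}.$$
Here $G,V_1,V_2,V_3$ are independent, and the $V$'s are $g\times g$ standard Wishart matrices with $N-p$, $p-g$ and $N-p+g$ degrees of freedom. Further, $nG\sim W_g(p,I_g;nD)$.

Thus (A.1) is a bounded function of $R=(G,V_1/N,V_2/N,V_3/N)$. With $c=p/N$, it is smooth near
$$R_0=\big(D+cgI_g,\ (1-c)I_g,\ cI_g,\ (1-c)I_g\big).$$
The first and second moments of $R-R_0$ have the form $N^{-1}\times(\text{a polynomial in }c,D)+O(N^{-2})$, and $\mathrm E\|R-R_0\|^3=O(N^{-3/2})$. Taylor's formula, followed by averaging over $i$, yields
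$$1-e_p=H\big((1-c)^{-1/2},cg\big)+N^{-1}H_1(c)+O(N^{-3/2}),\tag{A.2}$$
where
$$H(s,\gamma)=\frac1g\sum_{i=1}^g\Pr\{2s(\eta_j-\eta_i)<\Delta_{ij}^2\text{ for all }j\ne i\},\qquad \eta_j=\boldsymbol\mu^{(j)\prime}\boldsymbol z+\sqrt\gamma\,\varepsilon_j .$$
Here the means are regarded as points of $\mathbb R^q$, and $\boldsymbol z,\varepsilon_1,\ldots,\varepsilon_g$ are independent and standard normal. The function $H_1$ is Lipschitz in $c$. Its Lipschitz constant and the remainder are uniform for $\epsilon/2\le c\le1-\epsilon$ and $\max\Delta_{ij}\le1/\epsilon$.

For $\gamma>0$ the differences $\eta_j-\eta_i$, $j\ne i$, have a positive joint density. Since some $\Delta_{ij}$ is positive, $\partial H/\partial s<0$.

Next put $\boldsymbol y=\boldsymbol\mu^{(i)}+s\boldsymbol z$. The $i$th event in $H$ states that $i$ is the minimizer $\hat\jmath$ of $\|\boldsymbol y-\boldsymbol\mu^{(j)}\|^2-2s\sqrt\gamma\,\varepsilon_j$. Hence
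$$gH=\int\mathrm E\,\phi_s(\boldsymbol y-\boldsymbol\mu^{(\hat\jmath)})\,d\boldsymbol y,$$
where $\phi_s$ is the $N_q(\boldsymbol 0,s^2I_q)$ density. If $j_1$ and $j_2$ minimize $\lambda_j-t\varepsilon_j$ for $t=t_1$ and $t=t_2>t_1>0$, the two minimizing inequalities give $(t_1^{-1}-t_2^{-1})(\lambda_{j_1}-\lambda_{j_2})\le0$. So $\|\boldsymbol y-\boldsymbol\mu^{(\hat\jmath)}\|$ is nondecreasing in $\gamma$, and $\partial H/\partial\gamma\le0$.

The leading term of (A.2) therefore has a negative derivative in $c$. By compactness this derivative is bounded away from zero on the range considered. Under $M_{p-1}$ the expansion (A.2) also holds for $e_{p-1}$, with the same $\Delta_{ij}$ and with $c-N^{-1}$ in place of $c$. Subtraction completes the proof. $\square$

**Proof of Theorem 5.1.**

Fix $\nu$. Let $h$ be a large integer, and put
$$b=h\lceil\sqrt{\log h}\,\rceil,\qquad r=b-h,\qquad D^2=\theta b/h,$$
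where the constant $\theta>0$ is chosen in Step 2. Order symbols refer to $h\to\infty$. We write $\mathrm E_\nu$ for the expectation when $A$ has index $\nu$, and $\sigma_l$ for the volume of the unit ball in $\mathbb R^l$.

*Step 1. A random configuration.* Let $\mathcal H=\mathcal H_1\oplus\mathcal H_2$, with $\dim\mathcal H_1=h$ and $\dim\mathcal H_2=r$. For positive $\lambda,\gamma,\tau,\ell$ put $K=\lfloor\gamma\ell^r\rfloor$, and take orthonormal vectors $\boldsymbol o_0,\ldots,\boldsymbol o_K$ orthogonal to $\mathcal H$. The set $\mathcal Z$ consists of the following independent parts.

- The central points form a Poisson process of intensity $\lambda$ in the cube $[0,\ell]^b$ of $\mathcal H$.
- For $a=1,\ldots,K$, the $a$th cluster is a Poisson process of intensity $\tau$ in the cube $[0,\ell]^h$ of $\mathcal H_1$, translated by $\boldsymbol w_a+D\boldsymbol o_a$. Here $\boldsymbol w_a$ is uniform on the cube $[0,\ell]^r$ of $\mathcal H_2$.

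Let $A_1$ be the restriction of the quadratic form $A$ to $\mathcal H_1$. Let $\bar A$ and $\hat A$ be the Schur complements of $A$ with respect to $\mathcal H_1$ and $\mathcal H$, and let $\bar A_2$ be the restriction of $\bar A$ to $\mathcal H_2$. Define
$$d=\|\boldsymbol o_0\|_{\bar A}^2,\qquad u=\|\boldsymbol o_0-D\boldsymbol o_1\|_{\hat A}^2,\qquad \tilde u=\|\boldsymbol o_0-D\boldsymbol o_1+D\boldsymbol o_2\|_{\hat A}^2 .$$
By Lemma 2.1, for index $\nu$,
$$d^{-1}\sim\chi^2_{\nu+h+1},\qquad (1+D^2)/u\sim\chi^2_{\nu+b+1},\qquad(1+2D^2)/\tilde u\sim\chi^2_{\nu+b+1}.\tag{A.3}$$
Moreover $s:=\|\boldsymbol o_0\|_A^2=d+\boldsymbol t'A_1\boldsymbol t$, where $\boldsymbol t\sim N_h(\boldsymbol 0,dI_h)$ given $(A_1,\bar A)$. The joint law of $A_1,\bar A_2,d,u,\tilde u,\boldsymbol t$ does not depend on $K$.

Consider a point of the first cluster. A competitor in the same cluster violates (5.1) when it lies in an ellipsoid of volume
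$$U(\boldsymbol t)=\sigma_h|A_1|^{-1/2}(\boldsymbol t'A_1\boldsymbol t)^{h/2}.$$
A central competitor does so when it lies in an ellipsoid of volume
$$V(s)=\sigma_b|A_1|^{-1/2}|\bar A_2|^{-1/2}(s-u)_+^{b/2}.$$
A competitor in the second cluster can do so only if $\boldsymbol w_2$ lies in an ellipsoid of volume
$$\tilde V(s)=\sigma_r|\bar A_2|^{-1/2}(s-\tilde u)_+^{r/2}.$$
Since $U(\boldsymbol t)$ is the volume of the centered $A_1$-ellipsoid through $\boldsymbol t$, the function $\tau e^{-\tau U(\boldsymbol t)}$ is a probability density on $\mathcal H_1$. It concentrates at $\boldsymbol 0$ as $\tau\to\infty$. Put
$$m_h=\mathrm E_\nu(2\pi d)^{-h/2},\qquad \rho=(2\pi d)^{-h/2}/m_h,\qquad J_i=\mathrm E_i\big[\rho\,e^{-\lambda V(d)}\big]\quad(i=\nu,\nu+1).$$

By the Mecke formula (Last and Penrose (2018, Theorem 4.1)), the expected number of winning cluster points is $K\tau\ell^h$ times the probability that a point added uniformly to the first cluster wins.

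For an upper bound, count every central point as a winner and ignore the competitors in other clusters. Given $A$, the first two ellipsoids are bounded, so they lie within the cubes with probability tending to one as $\ell\to\infty$. We also have $V(s)\ge V(d)$, and the conditional density of $\boldsymbol t$ is at most $(2\pi d)^{-h/2}$. Hence, for every $\tau$,
$$\limsup_{\ell\to\infty}\ell^{-b}\,\mathrm E\,S_{\nu+1}(\mathcal Z)\le\lambda+\gamma\tau\,\mathrm E_{\nu+1}e^{-\tau U(\boldsymbol t)-\lambda V(s)}\le\lambda+\gamma m_hJ_{\nu+1}.\tag{A.4}$$

For a lower bound, use the union bound over the other clusters, which are exchangeable. For any event $\mathcal G$ determined by $(A_1,d,u)$, the added point wins with probability at least
$$\mathrm E_\nu\big[1_{\mathcal G}\,e^{-\tau U(\boldsymbol t)-\lambda V(s)}\{1-\gamma\tilde V(s)\}\big].$$
On the event $\mathcal G$ of Step 4, $u\le d/2$, and $d^{-1}$ and $|A_1|$ are bounded. There $e^{-\lambda V(s)}\tilde V(s)\le\tilde V(s)/\{\lambda V(s)\}$ is bounded uniformly in $s\ge d$. Dominated convergence then gives
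$$\liminf_{\tau\to\infty}\,\liminf_{\ell\to\infty}\,\ell^{-b}\,\mathrm E\,S_\nu(\mathcal Z)\ge\gamma m_h\Big\{J_\nu-\mathrm E_\nu[\rho1_{\mathcal G^c}]-\mathrm E_\nu\Big[\rho1_{\mathcal G}\frac{\gamma\tilde V(d)}{\lambda V(d)}\Big]\Big\}.\tag{A.5}$$

*Step 2. Negligible events.* Jensen's inequality gives $m_h\ge(h/2\pi)^{h/2}$. Since $\mathrm E(\chi_l^2)^h=l(l+2)\cdots(l+2h-2)$, we have $\mathrm E\rho^2\le4^h$ for both indices when $h\ge\nu$. Call an event *negligible* if its probability is $O(e^{-8h})$. By the Cauchy–Schwarz inequality, the integral of $\rho$ over a negligible event is $O(e^{-3h})$.

The usual chi-square tail bounds give absolute constants $c_0>1$ and $c_1>0$ with the following properties for large $h$.

- A chi-square variable with between $h$ and $2h$ degrees of freedom lies in $[h/c_0,c_0h]$ outside a negligible event.
- One with $b+O(1)$ degrees of freedom lies in $[0.9b,1.1b]$ outside an event of probability at most $e^{-c_1b}$. This event is negligible because $b/h\to\infty$.

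Fix $\theta$ so that $1.2\,\theta c_0\le\min(1/2,\,1-e^{-c_1/2})$. By (A.3), outside a negligible event,
$$\frac1{c_0h}\le d\le\frac{c_0}h,\qquad u\le\frac{1.2\,\theta}h\le\frac d2.\tag{A.6}$$
Also $\Pr(\tilde u<1.8\,\theta/h)\le e^{-c_1b}$.

We shall use $\sqrt{l-1}\le\mathrm E\chi_l\le\sqrt l$ and $\mathrm E\chi_l^{-1}=(\mathrm E\chi_l)/(l-1)$ for $l\ge2$. All products of $\chi$ variables below have independent factors.

*Step 3. Choice of $\lambda$.* We show that $\lambda$ can be chosen so that, for a constant $c_2>0$,
$$J_\nu\ge c_2e^{-h},\qquad J_{\nu+1}/J_\nu\to0.\tag{A.7}$$

Lemma 2.1(2), applied to $\bar A$, gives
$$d=\|\boldsymbol o_0\|^2_{\hat A}\,(1+\boldsymbol\xi'\bar A_2\boldsymbol\xi),$$
where $\boldsymbol\xi\sim N_r(\boldsymbol 0,I_r)$, $A_1$, $\bar A_2$ and $\hat A$ are independent. Apply the lemma once more to $\bar A_2$, with the line through $\boldsymbol\xi$ as the first block. For index $\nu$ we find that $T=\|\boldsymbol\xi\|^2/\boldsymbol\xi'\bar A_2\boldsymbol\xi\sim\chi^2_{\nu+h+1}$, and
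$$V(d)=R_\nu v,\qquad v=\sigma_bT^{1/2}(d-u)_+^{b/2},\qquad R_\nu\overset d=\prod_{1\le i\le b,\ i\ne h+1}\chi_{\nu+i}.$$
Let $\hat A_0$ be the restriction of $\hat A$ to the plane of $\boldsymbol o_0$ and $\boldsymbol o_1$. Then $R_\nu$, $T$, $\boldsymbol\xi$ and $\hat A_0$ are independent, and $(\rho,v)$ is a function of $\zeta=(T,\boldsymbol\xi,\hat A_0)$.

The density of $\zeta$ for index $\nu+1$, relative to that for index $\nu$, is $(T/|\hat A_0|)^{1/2}$ divided by
$$\mathrm E(\chi_{\nu+h+1}\,\chi_{\nu+b+1}\,\chi_{\nu+b+2})\ge b\sqrt h.$$
So this density is at most $1.1\sqrt{c_0}$ outside an event which is negligible for index $\nu+1$.

In contrast, the factor $R_\nu$ changes by an unbounded amount. Let $R$ be the product of the $\chi_{\nu+i}$ over $2\le i\le b$, $i\ne h+1,h+2$. Then
$$R_\nu\overset d=R\,\chi_{\nu+1}\,\chi_{\nu+h+2},\qquad R_{\nu+1}\overset d=R\,\chi_{\nu+h+1}\,\chi_{\nu+b+1}.$$
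We have $\Pr(\chi_{\nu+1}\chi_{\nu+h+2}\le\sqrt h)\ge c_2$ for some $c_2>0$, while $\chi_{\nu+h+1}\chi_{\nu+b+1}\ge\sqrt h\,b^{1/4}$ outside a negligible event. In terms of the nonincreasing function $I(y)=\mathrm E_\nu[\rho\,e^{-yRv}]\le1$, it follows that
$$J_\nu\ge c_2I(\lambda\sqrt h),\qquad J_{\nu+1}\le1.1\sqrt{c_0}\;I(\lambda\sqrt h\,b^{1/4})+O(e^{-3h}).\tag{A.8}$$

Now $\mathrm E(R)\,\mathrm E(R^{-1})\le\prod_{l=2}^{\nu+b}l/(l-1)=\nu+b$. By Markov's inequality, outside a negligible event,
$$e^{-b}/\mathrm E(R^{-1})\le R\le e^b\,\mathrm E(R).$$
Together with (A.6) and $h/c_0\le T\le c_0h$, this shows that, outside a negligible event, $\log(Rv)$ lies in a nonrandom interval $[\alpha_1,\alpha_2]$ of length $O(b)$. Hence, for large $h$,
$$I(e^{-\alpha_2})\ge1/3,\qquad I(3he^{-\alpha_1})<e^{-h}.$$

Put $y_i=e^{-\alpha_2}b^{i/4}$, and let $i_*$ be the first $i\ge0$ with $I(y_i)<e^{-h}$. Then $1\le i_*=O(b/\log b)=o(h)$. The product of the first $i_*$ successive ratios is less than $3e^{-h}$. So there is an $i<i_*$ with
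$$I(y_i)\ge e^{-h},\qquad I(y_{i+1})/I(y_i)\le(3e^{-h})^{1/i_*}\to0 .$$
With $\lambda=y_i/\sqrt h$, (A.8) gives (A.7).

*Step 4. Choice of $\gamma$.* Take $\gamma=\lambda e^{3h}/m_h$. Then the right-hand side of (A.4) is $\gamma m_h(J_{\nu+1}+e^{-3h})$. We show that the clusters nevertheless interfere very little with each other.

For index $\nu$ we have $|A_1|^{1/2}\overset d=\prod_{i=1}^h\chi_{\nu+i}^{-1}$. Further, $\Pr(\chi_{\nu+1}<e^{-8h})\le e^{-8h}$ and $\mathrm E\prod_{i=2}^h\chi_{\nu+i}^{-1}\le h/\sqrt{h!}$. By Markov's inequality, $|A_1|^{1/2}\le e^{18h}h^{-h/2}$ outside a negligible event. Let $\mathcal G$ be the event on which this inequality and (A.6) hold. Then $\mathrm E_\nu[\rho1_{\mathcal G^c}]=O(e^{-3h})$.

Put $\psi=(d-\tilde u)_+/(d-u)$. Since $\sigma_r/\sigma_b\le b^{h/2}$, on $\mathcal G$ we have
$$\frac{\gamma\tilde V(d)}{\lambda V(d)}=\frac{e^{3h}}{m_h}\,\frac{\sigma_r}{\sigma_b}\,|A_1|^{1/2}(d-u)^{-h/2}\,\psi^{r/2}\le e^{O(h)}\Big(\frac bh\Big)^{h/2}\psi^{r/2}=e^{o(b)}\psi^{r/2}.$$
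On $\mathcal G\cap\{\tilde u\ge1.8\,\theta/h\}$, (A.6) gives $\psi\le1-0.6\,\theta/c_0$. On the rest of $\mathcal G$, which has probability at most $e^{-c_1b}$, we have $\psi\le(1-u/d)^{-1}\le e^{c_1/2}$. By the Cauchy–Schwarz inequality, the last expectation in (A.5) is therefore at most
$$e^{o(b)}\big\{(1-0.6\,\theta/c_0)^{r/2}+2^he^{-c_1b/4}\big\}=O(e^{-3h}).$$

*Step 5. Conclusion.* The lower bound (A.5) is $\gamma m_h\{J_\nu-O(e^{-3h})\}$, and the upper bound (A.4) is $\gamma m_h(J_{\nu+1}+e^{-3h})$. By (A.7) their ratio tends to infinity. Choosing $h$, then $\tau$, and then $\ell$ sufficiently large, we obtain
$$\mathrm E\{S_\nu(\mathcal Z)-CS_{\nu+1}(\mathcal Z)\}>0.$$
So some finite set $\mathcal Z$ of distinct points satisfies $S_\nu(\mathcal Z)>CS_{\nu+1}(\mathcal Z)$. It has at least two points because $C>1$.

By Lemma 5.1, assertions (1) and (3) hold for all large $n$. Finally, rotate the first $p-1$ coordinates so that each of them is nonzero in $\boldsymbol\mu^{(1)}-\boldsymbol\mu^{(2)}$. This leaves $\Sigma=I_p$, $e_{p-1}$ and $e_p$ unchanged, and gives (2). $\square$
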